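# The convergence rate of distributed interpolatory estimation and the networks that maximize it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed set membership estimator in which each of $N$ agents averages the estimates of its neighbors and projects the result onto its local feasible set. Under independent noise with tight bounds, its accuracy after $k$ rounds is governed by the number of distinct agents visited in $k$ steps by the random walk that the weights define. We prove upper and lower bounds for arbitrary time-varying weights and convex measurement sets, with constants independent of $N$. After a transient, the two bounds match on every vertex-transitive network. For linear regression with uniform noise, the worst-case error is of order $k^{-3/2}+(Nk)^{-1}$ on a ring and $k^{-2}+(Nk)^{-1}$ on the complete graph. No topology and no data-independent weights improve on the latter order, and a directed ring attains it.

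## 1 Introduction

When measurement errors are bounded, each measurement confines the unknown parameter to a set. An interpolatory estimator returns a point in the intersection of these sets [2]. If the noise is random and its bounds are tight, the intersection shrinks to the true parameter, and the error after $k$ measurements can be of order $1/k$, against $1/\sqrt k$ for least squares [3, 4]. The same order is obtained by projecting recursively onto the latest measurement set [5, 6].

Farina, Garulli and Giannitrapani [1] proposed two interpolatory estimators for a network. In the incremental algorithm, one estimate travels around a ring. In the distributed algorithm, all agents average and project simultaneously. They proved convergence of both, and left open the convergence rate and the choice of topology and weights that maximizes it. Their simulations also show an unexplained effect: additional sensors keep accelerating the incremental algorithm, but soon stop helping the distributed one.

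Existing theory does not address these questions. Constrained consensus converges under general connectivity conditions [7, 9, 10], and geometric rates are available [7, 8]. Those rates concern fixed sets, and they do not measure how much statistical information an agent gains from the others. For linear averaging, networks are usually designed by maximizing the spectral gap [11].

This paper answers both questions, up to constant factors. Consider the random walk that moves from an agent to its neighbors according to the weights. We show that the distributed algorithm makes effective use of

$$k\times(\text{number of distinct agents visited in } k \text{ steps})$$

of the $Nk$ available measurements. The precise statements are Theorems 2 and 3 and Corollary 1. They have three consequences.

- At most about $k^2$ measurements are effectively used, whatever the network. This accounts for the saturation seen in [1].
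- Centralized accuracy requires order $N$ rounds even on the complete graph, where linear averaging ends in one round.
- A directed ring, whose spectral gap is of order $N^{-2}$, has the optimal rate. For a scalar parameter and identical sensors, the directed ring without self-loops is exactly optimal at every time (Theorem 4).

The number of visited sites is the classical quantity governing survival among random traps [13]. A related effective number of neighbors describes the averaging of gradient noise in decentralized learning [12]. The difficulty here is that the estimates depend nonlinearly on all stored measurements, so they might adapt to those measurements without approaching the true parameter. We exclude this by comparing the algorithm with a copy that discards part of the data (Lemma 5).

Section 2 describes the algorithms and the relevant network quantities. Section 3 contains the rate bounds and the design results. Section 4 specializes them to the regression model of [1], and Section 5 lists what remains open.

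## 2 Problem formulation

### 2.1 Preliminaries

Let $P_K$ be the Euclidean projection onto a closed convex set $K\subseteq\mathbb R^n$, and let $\mathcal B(\rho)$ be the closed ball of radius $\rho$ about the origin. The map $P_K$ is nonexpansive. If $0\in K$, then

$$(z-P_K[z])^\top P_K[z]\ge0,\qquad \|P_K[z]\|\le\|z\|.\tag{1}$$

A *network* is a deterministic sequence of row-stochastic $N\times N$ matrices $A(k)=[a_{ij}(k)]$, $k\ge1$. Put $\Phi(t,s)=A(t)\cdots A(s+1)$ and $\Phi(t,t)=I$. The *backward walk* from $(i,t)$ is the Markov chain $J_t=i,J_{t-1},\dots,J_0$ with

$$\mathbb P(J_{h-1}=j'\mid J_h=j)=a_{jj'}(h).$$

It is always taken independent of the measurements.

**Definition 1.** The *return count* is

$$G(\ell)=\sup_{j,\ t\ge1}\ \sum_{s=\max\{1,\,t-\ell+1\}}^{t}\Phi_{jj}(t,s).$$

The *guaranteed range* $R(\ell)$ is the largest integer $r$ such that, from every $(i,t)$ with $t\ge\ell$, the set $\{J_t,\dots,J_{t-\ell+1}\}$ has at least $r$ elements with probability at least $1/4$.

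**Definition 2.** A *profile* is a function $f$ on the positive integers such that $1\le f(\ell)\le\ell$ and $f(\ell)/\ell$ is nonincreasing.

For every network, $\ell/G(\ell)$ is a profile.

If $A(k)=A$ is constant, then $G=\max_jG_j$, where $G_j(\ell)=\sum_{h=0}^{\ell-1}(A^h)_{jj}$. Splitting the walk from $(i,k)$ at its first visit to $j$ gives

$$\sum_{h=0}^{k-1}(A^h)_{ij}\ \le\ \mathbb P\big(j\in\{J_1,\dots,J_k\}\big)\,G_j(k)\ \le\ \sum_{h=0}^{2k-1}(A^h)_{ij}.\tag{2}$$

Summing the second inequality over $j$ yields

$$\mathbb E\,\#\{J_1,\dots,J_k\}\le \frac{2k}{\min_jG_j(k)}.\tag{3}$$

### 2.2 Set membership estimation

At each time $k\ge1$, agent $i$ obtains a measurement set $M_i(k)$ containing the unknown parameter $\theta^\star\in\mathbb R^n$. Its local feasible set is $X_i(k)=\bigcap_{h=1}^kM_i(h)$. Initial estimates are deterministic. The following algorithms are those of [1], except that the weights may vary in time.

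#### 2.2.1 Incremental algorithm

Starting from $x_N(0)$, the agents update in cyclic order:

$$x_i(k)=P_{X_i(k)}[x_{i-1}(k)],\qquad x_0(k):=x_N(k-1).\tag{4}$$

Thus $N$ consecutive projections take place between measurement times. The network associated with (4) is the *cyclic shift*, $a_{i,i-1}=1$, with indices modulo $N$.

#### 2.2.2 Distributed algorithm

All agents update simultaneously:

$$z_i(k)=\sum_{j=1}^Na_{ij}(k)\,x_j(k-1),\qquad x_i(k)=P_{X_i(k)}[z_i(k)].\tag{5}$$

We measure the performance of (5) by

$$\operatorname{err}_i(k)=\sup\Big\{\big(\mathbb E\|x_i(k)-\theta^\star\|^2\big)^{1/2}:\ \max_j\|x_j(0)-\theta^\star\|\le1\Big\}.$$

**Remark 1.** The following heuristic, which is not used in the proofs, explains the exponent $2$. Take $n=1$, uniform noise and a very large complete graph. Local feasible intervals have length about $1/k$. An estimate with error $e\ll1/k$ is therefore rejected by a fraction of about $ke$ of the agents, each of which corrects it by about $e$. After averaging, $e$ decreases by about $ke^2$ per round, which gives $e\approx k^{-2}$.

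## 3 Convergence analysis

Throughout this section, coordinates are chosen so that $\theta^\star=0$.

**Assumption 1.** The sets $M_i(k)$ are independent random closed convex sets containing $0$.

**Assumption 2.** There are $\alpha>0$, $b\in(0,1]$ and symmetric matrices $0\preceq\Gamma_i\preceq I$ with the following property. Write $\|e\|_i=(e^\top\Gamma_ie)^{1/2}$. For all $i,k$, all $\rho\in(0,1]$ and all $e$ with $\|e\|_i\ge4\rho$,

$$\mathbb P\Big(\mathcal B(\rho)\subseteq M_i(k)\ \text{ and }\ \operatorname{dist}(e,M_i(k))\ge\tfrac12\|e\|_i\Big)\ge b\rho^\alpha .$$

**Assumption 3.** There are $\lambda\in(0,1]$ and an integer $m\ge1$ such that, for all $i$ and all $t\ge m$,

$$\frac1m\sum_{h=0}^{m-1}\sum_{j=1}^N\Phi_{ij}(t,t-h)\,\Gamma_j\succeq\lambda I .$$

Assumption 2 says that the noise bounds are tight in the directions observed by agent $i$. For a scalar measurement with unit regressor $\varphi_i$ and uniform noise, it holds with $\alpha=1$ and $\Gamma_i=\varphi_i\varphi_i^\top$ (Section 4). In particular, no agent needs to be able to identify $\theta^\star$ alone.

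Assumption 3 asks that the agents within $m$ steps jointly observe all directions. For a constant strongly connected network, it holds for some $m$ and $\lambda$ whenever $\sum_j\Gamma_j\succ0$. The horizon $m$ will affect only the transient.

In Sections 3.1 and 3.2, $c$ and $C$ denote positive constants depending only on $\alpha$ and $b$.

### 3.1 Incremental algorithm

We begin with three lemmas that apply to both algorithms. Fix the estimate $x_i(k)$ to be bounded.

- For (5), let $T=k$, let $J$ be the backward walk from $(i,k)$, and put $Y_h=x_{J_h}(h)$ and $Z_h=z_{J_h}(h)$.
- For (4), let $T=(k-1)N+i$ and $Y_0=x_N(0)$. Let $J_h$ be the agent performing the $h$th projection, with input $Z_h=Y_{h-1}$ and output $Y_h$.

In both cases, define

$$V(h)=\mathbb E\|Y_h\|^2,\qquad \Delta_h=V(h-1)-V(h),\qquad r_h=\|Y_h\|_{J_h}.$$

Then $V(T)=\mathbb E\|x_i(k)\|^2$. The *residual* $r_h$ is the part of the error that agent $J_h$ can observe. All these variables are bounded, by (1).

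**Lemma 1.** *Under Assumption 1, the quantities*

$$\mathbb E\|Y_{h-1}-Z_h\|^2,\quad \mathbb E\|Z_h-Y_h\|^2,\quad \mathbb E\|Y_{h-1}-Y_h\|^2,\quad 2\,\mathbb E\,(Z_h-Y_h)^\top Y_h$$

*all lie in $[0,\Delta_h]$. In particular, $V$ is nonincreasing.*

*Proof.* Given the measurements and $J_T,\dots,J_h$, the vectors $Y_h$ and $Z_h$ are determined, and $Y_{h-1}$ has mean $Z_h$. Hence

$$\Delta_h=\mathbb E\|Y_{h-1}-Z_h\|^2+\mathbb E\|Z_h-Y_h\|^2+2\,\mathbb E\,(Z_h-Y_h)^\top Y_h .$$

The first two terms add up to $\mathbb E\|Y_{h-1}-Y_h\|^2$. The last is nonnegative by (1). ∎

This is a probabilistic form of the weighted Lyapunov argument in [1, 8]. The next lemma uses only the newest measurement, as in [5, 6].

**Lemma 2.** *Under Assumptions 1 and 2, for every $\rho\in(0,1]$,*

$$\mathbb E\big[r_h^2\,\mathbf 1\{r_h\ge8\rho\}\big]\le\frac{20\,\Delta_h}{b\rho^\alpha}.$$

*Proof.* Given $J_h$, the newest measurement set of that agent is independent of $Z_h$, and it contains $Y_h$. Put $\zeta=\|Z_h\|_{J_h}$. Assumption 2 gives

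$$\mathbb E\|Z_h-Y_h\|^2\ge\tfrac14\,b\rho^\alpha\,\mathbb E\big[\zeta^2\mathbf 1\{\zeta\ge4\rho\}\big].$$

Since $r_h\le2\max\{\zeta,\|Z_h-Y_h\|\}$, we also have

$$r_h^2\mathbf 1\{r_h\ge8\rho\}\le4\zeta^2\mathbf 1\{\zeta\ge4\rho\}+4\|Z_h-Y_h\|^2.$$

Take expectations and apply Lemma 1. ∎

The third lemma turns a bound on residuals into a bound on errors.

**Lemma 3.** *Let Assumptions 1 and 3 hold. Let $f$ be a profile and $S(\ell)=\ell f(\ell)$. Suppose that, for all $s\ge0$ and $\tau\ge1$ with $s+4\tau\le T$,*

$$\frac1\tau\sum_{h=s+2\tau+1}^{s+3\tau}\mathbb E\,r_h^2\le C\Big(V(s)-V(s+4\tau)+S(\tau)^{-2/\alpha}\Big).\tag{6}$$

*Then, with a different constant $C$,*

$$V(T)\le C\lambda^{-1-4/\alpha}S(T)^{-2/\alpha}+2e^{-c\lambda T/m^2}V(0).$$

*Proof.* Let $\tau\ge m^2$ and $D=V(s)-V(s+4\tau)$. For $s+2\tau+m\le h\le s+3\tau$, condition on the measurements and on $J_h$. Assumption 3 gives

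$$\lambda V(h)\le\frac1m\sum_{a=0}^{m-1}\mathbb E\|Y_h\|_{J_{h-a}}^2\le\frac2m\sum_{a=0}^{m-1}\mathbb E\,r_{h-a}^2+2m\sum_{a=0}^{m-1}\Delta_{h-a}.$$

The second inequality uses $\|Y_h\|_{J_{h-a}}\le r_{h-a}+\|Y_h-Y_{h-a}\|$, the Cauchy–Schwarz inequality and Lemma 1.

There are $\tau-m+1\ge\tau/2$ such indices $h$. Summing over them and using (6) and $\tau\ge m^2$, we obtain

$$\lambda V(s+4\tau)\le C_1\big(D+S(\tau)^{-2/\alpha}\big),$$

where $C_1\ge1$ depends only on $\alpha$ and $b$. With $\beta=\lambda/(\lambda+C_1)\in[\lambda/(2C_1),1/2]$, this reads

$$V(s+4\tau)\le(1-\beta)\big(V(s)+S(\tau)^{-2/\alpha}\big).\tag{7}$$

If $T<8m^2$, the claim follows from $V(T)\le V(0)$ for $c$ small. Otherwise, let $L$ be the least integer with $(1-\beta)^L\le\frac12\,16^{-1/\alpha}$, so that $L\le C/\lambda$. Put $\tau_p=2^pm^2$. Let $\bar p$ be the largest $p\ge1$ with $\tau_p\le T/(16L)$, or $0$ if there is none. In either case, $T/(32L)<\tau_{\bar p}\le T$.

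Apply (7) first $\lfloor T/(8m^2)\rfloor$ times with $\tau_0$, and then $L$ times with each of $\tau_1,\dots,\tau_{\bar p}$. This takes at most $T$ steps. Hence

$$V(T)\le(1-\beta)^{\lfloor T/(8m^2)\rfloor}V(0)+\frac1\beta\sum_{p=0}^{\bar p}(1-\beta)^{L(\bar p-p)}S(\tau_p)^{-2/\alpha}.$$

Because $S(\ell)/\ell^2$ is nonincreasing,

$$S(\tau_p)^{-2/\alpha}\le(32L)^{4/\alpha}\,16^{(\bar p-p)/\alpha}\,S(T)^{-2/\alpha}.$$

The second term is therefore at most $2\beta^{-1}(32L)^{4/\alpha}S(T)^{-2/\alpha}$. The first is at most $2e^{-\beta T/(8m^2)}V(0)$. ∎

**Theorem 1.** *Let Assumptions 1–3 hold for the cyclic shift. With $T=(k-1)N+i$, the incremental algorithm satisfies*

$$\mathbb E\|x_i(k)\|^2\le C\lambda^{-1-4/\alpha}\,T^{-2/\alpha}+2e^{-c\lambda T/m^2}\|x_N(0)\|^2 .$$

*Proof.* Lemma 2 with $\rho=\tau^{-1/\alpha}$ gives $\mathbb E r_h^2\le64\tau^{-2/\alpha}+20\tau\Delta_h/b$. Thus (6) holds with $f\equiv1$, and Lemma 3 applies. ∎

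We refer to the resulting error order $(Nk)^{-1/\alpha}$ as *centralized accuracy*.

### 3.2 Distributed algorithm

For (5), the preceding argument gives only $k^{-1/\alpha}$, with no gain from the size of the network. The gain comes from stored measurements, which are not independent of the estimates.

The next lemma bounds the effect of discarding measurements that contain a ball about the true parameter. It is a variant of the classical observation that an interior ball controls the displacement of a projection (see [14]).

**Lemma 4.** *Let $K$ and $L$ be closed convex sets with $0\in K$ and $\mathcal B(\rho)\subseteq L$, where $\rho>0$. If $x=P_{K\cap L}[z]$, then*

$$\|x-P_K[z]\|\le(z-x)^\top x/\rho .$$

*Proof.* Since $K$ meets the interior of $L$, the normal cone of $K\cap L$ at $x$ is the sum of the normal cones of $K$ and $L$ at $x$ [15, Corollary 23.8.1]. Write $z-x=v_K+v_L$ accordingly. Then $x=P_K[z-v_L]$, so $\|x-P_K[z]\|\le\|v_L\|$. Moreover, $v_K^\top x\ge0$ because $0\in K$, and $v_L^\top x\ge\rho\|v_L\|$ because $\mathcal B(\rho)\subseteq L$. ∎

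The main step shows that the walk cannot meet many distinct agents with large residuals unless $V$ decreases.

**Lemma 5.** *Let Assumptions 1 and 2 hold. Let $\rho\in(0,1]$, $\ell\ge1$ and $2\ell\le t\le k$. Define*

$$W_t=\#\{J_h:\ t-\ell<h\le t,\ r_h\ge5\rho\},\qquad D_t=V(t-2\ell)-V(t).$$

*Then*

$$\mathbb E\min\{1,\rho^\alpha\ell\,W_t\}\le\frac{3D_t}{b^2\rho^2}+\ell e^{-b\ell/8}.$$

*Proof.* Put $s=t-2\ell$. Call $M_j(u)$ *discarded* if $s<u\le s+\ell$ and $\mathcal B(\rho)\subseteq M_j(u)$. Let $M'_j(u)=\mathbb R^n$ for discarded sets, and $M'_j(u)=M_j(u)$ otherwise. Let $x'_j(h)$ be the estimates produced by (5) from the sets $M'$, with the same initial estimates. Define

$$d_j(h)=\|x_j(h)-x_j'(h)\|,\qquad \mathcal E=\Big\{\max_{s\le h\le t}d_{J_h}(h)\ge\rho\Big\}.$$

*Upper bound on $\mathbb P(\mathcal E)$.* Apply Lemma 4 with $K=\bigcap_{u\le h}M'_j(u)$ and with $L$ the intersection of the sets discarded by agent $j$ up to time $h$. Since $P_K$ is nonexpansive,

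$$d_j(h)\le\sum_{j'}a_{jj'}(h)\,d_{j'}(h-1)+\frac1\rho\big(z_j(h)-x_j(h)\big)^\top x_j(h).$$

Consequently,

$$U_h=d_{J_h}(h)+\frac1\rho\sum_{u=h+1}^t(Z_u-Y_u)^\top Y_u$$

is a nonnegative submartingale as $h$ decreases from $t$ to $s$. The filtration is generated by all the measurements and by $J_k,\dots,J_h$. Since $d_j(s)=0$ for all $j$, Lemma 1 gives $\mathbb EU_s\le D_t/(2\rho)$. By Doob's maximal inequality,

$$\mathbb P(\mathcal E)\le\frac{D_t}{2\rho^2}.\tag{8}$$

*Lower bound on $\mathbb P(\mathcal E)$.* Let $\mathcal H$ be generated by the walk and the sets $M'$. It determines $x'$ and which measurements are discarded. Given $\mathcal H$, the discarded sets are independent, and each has its original law conditioned on containing $\mathcal B(\rho)$.

Let $n_j$ be the number of sets discarded by agent $j$. Let $W'$ count the agents $j$ with $n_j\ge b\ell/2$ for which some $h\in(t-\ell,t]$ satisfies $J_h=j$ and $\|x'_j(h)\|_j\ge4\rho$. For each such agent, let $h_j$ be the least such $h$. All these quantities are $\mathcal H$-measurable.

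By Assumption 2, each set discarded by such an agent lies at distance at least $2\rho$ from $x'_j(h_j)$ with conditional probability at least $b\rho^\alpha$. That set contains $x_j(h_j)$, because $h_j>s+\ell$. One such occurrence therefore implies $\mathcal E$, and

$$\mathbb P(\mathcal E\mid\mathcal H)\ge1-\exp\big(-\tfrac12b^2\rho^\alpha\ell\,W'\big)\ge\tfrac14b^2\min\{1,\rho^\alpha\ell\,W'\}.\tag{9}$$

*Comparison of $W_t$ and $W'$.* If $\Gamma_j\ne0$, Assumption 2 with radius $1$ shows that each of the $\ell$ eligible sets of agent $j$ is discarded with probability at least $b$. Chernoff's bound gives $\mathbb P(n_j<b\ell/2)\le e^{-b\ell/8}$.

Hence, except with probability $\ell e^{-b\ell/8}$, every agent with $\Gamma_j\neq0$ visited during $(t-\ell,t]$ has $n_j\ge b\ell/2$. If this holds and $\mathcal E$ does not occur, then $W_t\le W'$. By (9),

$$\mathbb E\min\{1,\rho^\alpha\ell\,W_t\}\le(1+4/b^2)\,\mathbb P(\mathcal E)+\ell e^{-b\ell/8},$$

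and (8) completes the proof. ∎

**Theorem 2.** *Let Assumptions 1–3 hold. Let $f$ be a profile satisfying one of the following conditions:*

*(a) $f(\ell)=\ell/G(\ell)$ for all $\ell$;*

*(b) $f(\ell)\le R(\ell)$ for all $\ell$, and $\Gamma_j\succeq\lambda I$ for all $j$.*

*Then, for every agent $i$ and every $k\ge1$, the distributed algorithm satisfies*

$$\mathbb E\|x_i(k)\|^2\le C\lambda^{-1-4/\alpha}\big(kf(k)\big)^{-2/\alpha}+2e^{-c\lambda k/m^2}\max_j\|x_j(0)\|^2 .\tag{10}$$

*In case (b) one can take $m=1$.*

*Proof.* By Lemma 3, it suffices to verify (6). Fix $s$ and $\tau$, and put $\mathcal I=(s+2\tau,s+3\tau]$ and $D=V(s)-V(s+4\tau)$.

*Step 1: from times to distinct agents.* Let $\rho\in(0,1]$ and $1\le\ell\le\tau$. In the notation of Lemma 5, we claim that

$$\sum_{h\in\mathcal I}\mathbb P(r_h\ge8\rho)\le\sum_{t=s+2\tau+1}^{s+4\tau}\Big(4\,\mathbb E\min\{1,W_t/f(\ell)\}+\frac{D_t}{\rho^2}\Big).\tag{11}$$

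In case (a), fix $t$ and write $g=G(\ell)$. Let $F_j$ be the number of $h\in(t-\ell,t]$ with $J_h=j$ and $r_h\ge5\rho$, and let $F=\sum_jF_j\le\ell$. Then

$$\sum_jF_j^2\le2\sum_{h=t-\ell+1}^t\mathbf 1\{r_h\ge5\rho\}\ \#\{u\in(t-\ell,h]:J_u=J_h\}.$$

Given the measurements and $J_h$, the residual $r_h$ is determined, and the last count has mean at most $g$. Thus $\mathbb E\sum_jF_j^2\le2g\,\mathbb EF$.

The elementary inequality $\mathbf 1\{F_j>0\}\ge F_j/g-F_j^2/(4g^2)$ gives

$$\frac{W_t}{f(\ell)}=\frac{gW_t}{\ell}\ge\frac1\ell\Big(F-\frac1{4g}\sum_jF_j^2\Big).$$

The right side is at most $1$, so $\mathbb E\min\{1,W_t/f(\ell)\}\ge\mathbb EF/(2\ell)$. Each $h\in\mathcal I$ belongs to $\ell$ of the intervals $(t-\ell,t]$ occurring in (11). Summing over $t$ proves (11).

In case (b), replace every $\Gamma_j$ by $\lambda I$. Assumption 2 remains valid, Assumption 3 holds with $m=1$, and $r_h=\sqrt\lambda\,\|Y_h\|$. Let $v_h=Z_h/\|Z_h\|$, with $v_h=0$ if $Z_h=0$. By (1),

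$$\|Y_{h-1}\|\ge v_h^\top Y_{h-1}\ge\|Y_h\|+v_h^\top(Y_{h-1}-Z_h).$$

As $h$ decreases, the last terms are martingale differences with variances at most $\Delta_h$. By the maximal inequality, except with probability $D_t/(9\rho^2)$, we have $\|Y_h\|\ge\|Y_t\|-3\rho$ throughout $(t-\ell,t]$. If in addition $r_t\ge8\rho$, then $W_t$ counts every agent visited in that interval.

Given the measurements and $J_t$, at least $f(\ell)$ agents are visited with probability at least $1/4$. Therefore

$$\tfrac14\,\mathbb P(r_t\ge8\rho)\le\mathbb P\big(W_t\ge f(\ell)\big)+\frac{D_t}{9\rho^2},$$

which again proves (11).

*Step 2: one residual level.* Suppose also that $\rho^\alpha S(\ell)\ge1$, so that $W_t/f(\ell)\le\rho^\alpha\ell W_t$. The terms $D_t$ in (11) add up to at most $2\ell D$. Lemma 5 then gives

$$\pi(\rho):=\frac1\tau\sum_{h\in\mathcal I}\mathbb P(r_h\ge8\rho)\le C\Big(\frac{\ell}{\tau}\,\frac D{\rho^2}+e^{-b\ell/16}\Big).\tag{12}$$

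*Step 3: summation over levels.* Define $\rho_q$ by $\rho_q^\alpha=4^q/S(\tau)$. Let $Q$ be the largest integer with $\rho_Q^\alpha\le1/\tau$. Since $\tau\le S(\tau)\le\tau^2$, we have

$$Q\ge0,\qquad 4^Q\le\tau,\qquad \rho_Q^\alpha>\frac1{4\tau}.$$

For $0\le q\le Q$, take $\ell_q=\lceil\tau/2^q\rceil$. Then $2^q\le\ell_q\le2\tau/2^q$ and $S(\ell_q)\ge S(\tau)/4^q$. Hence (12) applies to the pair $(\rho_q,\ell_q)$. Using Lemma 2 above the level $8\rho_Q$, we obtain

$$\begin{aligned}\frac1\tau\sum_{h\in\mathcal I}\mathbb E\,r_h^2&\le64\rho_0^2+\sum_{q=0}^{Q-1}64\rho_{q+1}^2\,\pi(\rho_q)+\frac{20D}{b\tau\rho_Q^\alpha}\\&\le64\rho_0^2+C\sum_{q\ge0}\Big(2^{-q}D+16^{q/\alpha}e^{-b2^q/16}\rho_0^2\Big)+\frac{80D}{b}.\end{aligned}$$

The series converges and $\rho_0^2=S(\tau)^{-2/\alpha}$, so (6) holds. ∎

### 3.3 Lower bound

The converse requires that a single measurement rarely excludes a point close to the true parameter.

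**Assumption 4.** There is $\bar b\ge1$ such that $\mathbb P(e\notin M_i(k))\le\bar b\,\|e\|^\alpha$ for all $e$, $i$ and $k$.

**Theorem 3.** *Let Assumptions 1 and 4 hold, and let the network be arbitrary. Suppose that the walk from $(i,k)$ satisfies $\mathbb P(\#\{J_1,\dots,J_k\}\le r)\ge3/4$. Then*

$$\operatorname{err}_i(k)\ge\tfrac14\,(8\bar b\,kr)^{-1/\alpha}.$$

*Proof.* Start all agents at a point $e$ of norm $\delta=(8\bar bkr)^{-1/\alpha}\le1$. By (1), $\|x_j(h)-e\|\le2\delta$ always holds. If $e\in X_j(h)$, then also

$$\|x_j(h)-e\|\le\sum_{j'}a_{jj'}(h)\,\|x_{j'}(h-1)-e\|.$$

Induction on time gives

$$\|x_i(k)-e\|\le2\delta\ \mathbb P\big(e\notin X_{J_h}(h)\text{ for some }1\le h\le k\ \big|\ \text{measurements}\big).$$

A path visiting at most $r$ agents involves at most $kr$ measurement sets. Taking expectations and using a union bound,

$$\mathbb E\|x_i(k)-e\|\le2\delta\big(\tfrac14+kr\,\bar b\,\delta^\alpha\big)=\tfrac34\delta .$$

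Hence $\mathbb E\|x_i(k)\|\ge\delta/4$. ∎

From now on, constants may depend on $\alpha$, $b$, $\bar b$ and $\lambda$. They do not otherwise depend on the network, nor on $N$, $k$ or $m$.

**Corollary 1.** *Let Assumptions 1–4 hold for a constant network.*

*(a) For every $i$ and every $k\ge1$ with $k\ge Cm^2\log m$,*

$$c\Big(\frac{\min_jG_j(k)}{k^2}\Big)^{1/\alpha}\le\operatorname{err}_i(k)\le C\Big(\frac{\max_jG_j(k)}{k^2}\Big)^{1/\alpha}.$$

*In particular, $\operatorname{err}_i(k)\asymp(G(k)/k^2)^{1/\alpha}$ if the weighted graph is vertex-transitive.*

*(b) Suppose that $\Gamma_j\succeq\lambda I$ for all $j$, and let $f$ be any profile. Uniformly over $k\ge1$ and over any family of constant networks,*

$$\max_i\operatorname{err}_i(k)=O\big((kf(k))^{-1/\alpha}\big)\quad\Longleftrightarrow\quad R(k)=\Omega(f(k)).$$

*Proof.* For $k\ge Cm^2\log m$, the exponential in (10) is at most $Ck^{-4/\alpha}\le C(kf(k))^{-2/\alpha}$. This gives the upper bound in (a). The lower bound follows from Theorem 3 with $r=8k/\min_jG_j(k)$, by (3) and Markov's inequality.

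For (b), suppose that $R\ge\kappa f$ with $0<\kappa\le1$. Apply Theorem 2(b) to the profile $\max\{1,\kappa f\}$, with $m=1$. Conversely, by the definition of $R(k)$, some agent satisfies the hypothesis of Theorem 3 with $r=R(k)$. ∎

### 3.4 Optimal topology and weights

**Corollary 2.** *Under Assumptions 1 and 4, every network satisfies*

$$\operatorname{err}_i(k)\ge c\,\big(k\min\{k,N\}\big)^{-1/\alpha}\qquad\text{for all }i\text{ and }k.\tag{13}$$

*Under Assumptions 1–4, this order is attained for $k\ge Cm^2\log m$ by every network with $G(k)=O(1+k/N)$. Examples are the complete graph with weights $1/N$ and the directed ring with $a_{ii}=a_{i,i-1}=1/2$.*

*Proof.* Use Theorem 3 with $r=\min\{k,N\}$, and Theorem 2(a). On the complete graph, $G(k)=1+(k-1)/N$. On the directed ring, sojourns at a given agent have mean length $2$ and begin at least $N$ steps apart, so $G(k)\le2\lceil k/N\rceil$. ∎

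When $\Gamma_j\succeq\lambda I$ for all $j$, Corollary 1(b) identifies all the constant networks of optimal order. They are exactly those with $R(k)=\Omega(\min\{k,N\})$.

For a scalar parameter, the design problem has an exact solution.

**Theorem 4.** *Let $n=1$, let Assumption 1 hold with identically distributed measurement sets, and let all agents start from the same estimate $e$. For every $i$, every $k$ and every convex nondecreasing function $\psi$, the cyclic shift minimizes $\mathbb E\,\psi(|x_i(k)|)$ among all networks in (5).*

*Proof.* By reflection, assume that $e\ge0$. Let $g_j(h)\in[0,\infty]$ be the right endpoint of $X_j(h)$. All estimates are nonnegative, and $x_j(h)=\min\{g_j(h),z_j(h)\}$. Concavity of the minimum and induction give

$$x_i(k)\ge\mathbb E\big[\min\{e,g_{J_1}(1),\dots,g_{J_k}(k)\}\ \big|\ \text{measurements}\big],\tag{14}$$

with equality if the walk is deterministic.

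For a fixed path, this minimum involves the measurements of each visited agent up to the latest time at which it is visited. These latest times are distinct. The number of measurements involved is therefore at most

$$\nu=\sum_{h=0}^{\min\{k,N\}-1}(k-h),$$

and it equals $\nu$ for the cyclic shift. Let $\mu$ be the minimum of $e$ and the right endpoints of $\nu$ independent measurement sets. Jensen's inequality gives $\mathbb E\psi(x_i(k))\ge\mathbb E\psi(\mu)$, with equality for the cyclic shift. ∎

**Remark 2.** The initial estimate used in Theorem 3 depends on $k$. For $n=1$, the same order holds for every fixed common initial estimate $e\neq0$. Indeed, with $r$ as in Theorem 3, inequality (14) and a union bound give

$$\mathbb E|x_i(k)|\ge\tfrac38\min\big\{|e|,\,(2\bar bkr)^{-1/\alpha}\big\}.$$

## 4 Application to linear regression models

As in [1], let agent $i$ observe

$$y_i(k)=\varphi_i^\top\theta^\star+w_i(k),\qquad\|\varphi_i\|=1,\qquad|w_i(k)|\le\epsilon_i .$$

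Choose the unit of length so that $\epsilon_i\ge2$ for all $i$. Suppose that the noises are independent, with densities on $[-\epsilon_i,\epsilon_i]$ between two positive constants $p_-$ and $p_+$. In coordinates centered at $\theta^\star$,

$$M_i(k)=\{e:\ w_i(k)-\epsilon_i\le\varphi_i^\top e\le w_i(k)+\epsilon_i\}.$$

Let $\rho\le1$ and $\varphi_i^\top e\ge4\rho$. With probability at least $p_-\rho$, the quantity $w_i(k)+\epsilon_i$ lies in $[\rho,2\rho]$. On this event, the strip contains $\mathcal B(\rho)$ and lies at distance at least $\frac12\varphi_i^\top e$ from $e$. The case $\varphi_i^\top e\le-4\rho$ is symmetric.

Thus Assumption 2 holds with $\alpha=1$, $b=p_-$ and $\Gamma_i=\varphi_i\varphi_i^\top$. Assumption 4 holds with $\bar b=\max\{1,p_+\}$.

We consider the five networks in Table 1. In each of them, an agent gives equal weights to itself and to the agents from which it receives.

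| Network | $G(k)$ | $\operatorname{err}_i(k)$ | Rounds to centralized accuracy |
|---|---|---|---|
| Undirected ring | $\sqrt k+k/N$ | $k^{-3/2}+(Nk)^{-1}$ | $N^2$ |
| Square torus | $\log(k+1)+k/N$ | $k^{-2}\log(k+1)+(Nk)^{-1}$ | $N\log N$ |
| Cubic torus | $1+k/N$ | $k^{-2}+(Nk)^{-1}$ | $N$ |
| Complete graph | $1+k/N$ | $k^{-2}+(Nk)^{-1}$ | $N$ |
| Directed ring | $1+k/N$ | $k^{-2}+(Nk)^{-1}$ | $N$ |

*Table 1. Orders of magnitude for the distributed algorithm.*

**Theorem 5.** *Let the regressors be independent copies of a unit vector $\varphi$ with $\mathbb E\varphi\varphi^\top\succeq2\lambda I$, drawn independently of the noise. Take any network in Table 1 with $N\ge N_0(\lambda)$. With probability at least $1-1/N$ over the regressors, $\operatorname{err}_i(k)$ has the order given in the table for all $i$ and all $k\ge C\log^5N$. The constants depend only on $\lambda$, $p_-$ and $p_+$.*

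*Proof.* On the $d$-dimensional torus, including the ring for $d=1$, the standard return probability estimate is

$$(A^h)_{jj}\asymp(h+1)^{-d/2}+1/N.$$

Summation gives the first three values of $G$. The upper bounds for the other two were obtained in Corollary 2. Their lower bounds follow from $G\ge1$ and from $G(k)\ge k/N$, which is obtained by summing the first inequality of (2) over $j$.

It remains to verify Assumption 3. We use the matrix Chernoff inequality [16]. It states that if independent positive semidefinite $n\times n$ matrices have norms at most $\sigma$, and their sum has mean at least $\gamma I$, then the sum is at least $\frac\gamma2I$ except with probability $ne^{-\gamma/(8\sigma)}$.

For fixed $i$, the coefficients $m^{-1}\sum_{h<m}(A^h)_{ij}$ sum to one over $j$. By (2), each is at most $G(m)/m$. Hence Assumption 3 fails with probability at most

$$Nn\exp\Big(-\frac{\lambda m}{4G(m)}\Big).$$

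Here $n\le1/(2\lambda)$, by taking traces. All five networks satisfy $m/G(m)\ge c\min\{\sqrt m,N\}$. For $N\ge N_0(\lambda)$, some $m=O(\log^2N)$ therefore makes the failure probability at most $1/N$. The networks are vertex-transitive, so Corollary 1(a) applies. ∎

Apart from the transient, the number of rounds needed to reach accuracy $\delta$ is thus of order

$$\delta^{-2/3}+\frac1{N\delta}\quad\text{on the undirected ring},\qquad \delta^{-1/2}+\frac1{N\delta}\quad\text{on the complete graph}.$$

By Theorem 1, the incremental algorithm needs $O(1+1/(N\delta))$ full cycles, again apart from its transient. This agrees qualitatively with Figure 1 of [1]. There, both distributed curves level off as $N$ grows, the ring levels off higher, and the full-cycle incremental curve decreases roughly like $1/N$.

## 5 Conclusions

The accuracy of distributed interpolatory estimation is governed by how many distinct agents the backward walk visits. We obtained matching bounds for constant networks with comparable return counts. For individually informative sensors, we characterized the rate profiles attained by any constant network. We also found the best order achievable by any topology and weights, and showed that one incoming link per agent suffices to reach it.

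Some questions remain open. The dependence on $\lambda$ has not been optimized. For $n\ge2$, the lower bound concerns the worst initial estimate, and we have not proved it for each fixed one. Finally, (13) assumes weights that do not depend on the data. It would be useful to know how far a data-dependent rule can improve on it while still exchanging only estimates.
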